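# On the consistency of Dirichlet priors for indirect data

Claude

*Autonomous unpublished manuscript*

A Dirichlet prior with nonatomic base measure is put on the law of an indirectly observed variable. In identifiable models of finite type, which include standard missing-data and censoring schemes, the posterior is consistent at every law dominated by the base measure if and only if almost every observation either reveals the variable or leaves it a conditional law dominated by the base measure. For such observations with a further unknown parameter, and under compactness, continuity, integrability and prior-mass conditions, the posterior concentrates at the minima of a sum of two Kullback–Leibler numbers. The second number accounts for the inconsistent location estimates of Diaconis and Freedman.

## 1. Introduction.

Suppose $Z_1,Z_2,\dots$ are independent with unknown law $F$, but are seen only through the data

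$$X_i\sim K(Z_i,\cdot).\tag{1.1}$$

Here $K$ is a Markov kernel between Polish spaces $\mathcal Z$ and $\mathcal X$, so the sampling distribution is $FK$. The kernel may add noise, censor, or delete coordinates. Give $F$ the Dirichlet prior $D(\alpha)$ of Ferguson (1973), where $\alpha=aG$, $a>0$, and the prior guess $G$ is a probability without atoms. Let $\pi_n$ be the posterior.

With direct observation, $\pi_n$ is always consistent. Diaconis and Freedman (1986) showed that consistency can be lost when the $Z_i$ are shifted by an unknown amount. The object here is to determine which ways of observing the $Z_i$ are safe, and what goes wrong with the others. The kernel is taken as known at first; an unknown parameter is added in Theorem 3.

Let $\mu=GK$, and let $G_x$ be the conditional law of $Z$ given $X=x$ when $Z\sim G$. Call $x$ *exact* if $G_x$ is a point mass, *coarse* if $G_x\ll G$, and *partial* otherwise. An observed lifetime is exact, a censored lifetime is coarse, and one coordinate of a point in the plane is partial.

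The true law $F_0$ is assumed to satisfy $F_0\ll G$. Then all versions of the posterior agree almost surely. *Consistency* at $F_0$ means that $\pi_n(W)\to1$ a.s. for every weak neighborhood $W$ of $F_0$. The model is *identifiable* if every such $W$ contains a set $\{F:|FK\phi_j-F_0K\phi_j|<\eta\text{ for }j\le J\}$, with the $\phi_j$ bounded and Borel. (Integrals are written by juxtaposition.)

**THEOREM 1.** *Suppose $\mu$-almost every observation is exact or coarse. Let $F_0\ll G$, let $\phi$ be Borel with $|\phi|\le1$, and let $0<\eta\le1$. Then*

$$\limsup_n n^{-1}\log\pi_n\{F:|FK\phi-F_0K\phi|>\eta\}\le-\eta^2/4\quad a.s.$$

*In particular, if the model is identifiable, the posterior is consistent at every $F_0\ll G$.*

There are no smoothness, tail or entropy conditions. The theorem of Schwartz (1965) does not apply when exact observations occur, since the sampling distribution is then at infinite Kullback–Leibler distance from almost every draw from the prior. Right censoring was treated through conjugacy by Ghosh and Ramamoorthi (1995) and Kim and Lee (2001). For mixtures, where all observations are coarse, the usual results assume Kullback–Leibler support; see Ghosal, Ghosh and Ramamoorthi (1999) and Bariletto and Walker (2026).

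The converse needs some regularity. Let $M_j=\int K(z,\cdot)^{\otimes j}G(dz)$ be the law of $j$ observations on one $Z$. The model has *finite type* if $\mathcal X$ is a disjoint union of open sets $C,S_1,\dots,S_T$, possibly empty, with the following properties. The $S_t$ are called *patterns*.

(i) For $x\in C$, $G_x$ has a bounded, $G$-a.e. continuous density with respect to $G$. For $x\notin C$, the closed support of $G_x$ is $G$-null.

(ii) For each list $\tau=(t_1,\dots,t_j)$, the restriction of $M_j$ to $S_\tau=S_{t_1}\times\dots\times S_{t_j}$ is either singular to $\mu^j$, or nonzero and equivalent to the restriction of $\mu^j$ to an open set $O_\tau\subset S_\tau$. Lists of the second kind are called *admissible*, and there are only finitely many.

Missing coordinates, bivariate censoring, random projections and two-point noise all give models of finite type; see Section 6.

**THEOREM 2.** *Suppose the model has finite type, and the partial observations have positive $\mu$-measure. Then $\{F_0:F_0\ll G\}$ has a subset, open and dense in variation norm, on which the posterior is inconsistent. Indeed, for $F_0$ in this subset, almost surely no subsequence of $\pi_n$ converges to point mass at $F_0$.*

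**COROLLARY 1.** *In an identifiable model of finite type, the posterior is consistent at every $F_0\ll G$ if and only if $\mu$-almost every observation is exact or coarse.*

Pruitt (1988) gave an example of inconsistency under bivariate censoring; also see Ghosh, Hjort, Messan and Ramamoorthi (2006). For maximum likelihood, the trouble caused by observations which confine $Z$ to a line is familiar; see van der Laan (1996). By Theorem 2, the Dirichlet prior fails in every model of finite type with such observations, and at most true laws.

Now let the kernel $K_\theta$ depend on a parameter $\theta\in\Theta$. Give $\theta$ a prior $\pi$, independently of $F$. The data are independent with some law $P$, which need not belong to the model. Suppose $\Theta$ and $\mathcal Z$ are compact metric spaces, with points at infinity added if necessary. Suppose $\mathcal X$ splits into Borel sets $E$ and $C$ such that the following hold.

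(A) $K_\theta(z,\cdot)$ is weakly continuous in $(\theta,z)$.

(B) Given $\theta$, observations in $E$ are exact: there is a function $\zeta_\theta(x)$, Borel in $x$ and continuous in $\theta$, such that for every $\theta$ and $z$, $\zeta_\theta(x)=z$ for $K_\theta(z,\cdot)$-almost all $x\in E$. Also, there is a $q<\infty$ such that, almost surely, for all $\theta$ and $n$, the values $\zeta_\theta(X_i)$ with $i\le n$ and $X_i\in E$ can be made distinct by deleting at most $q$ of them.

(C) For every $\theta$, $z$ and $\varepsilon>0$, there is a set of $z'$ of positive $G$-measure for which the restrictions of $K_\theta(z',\cdot)$ and $K_\theta(z,\cdot)$ to $C$ are within $\varepsilon$ in variation norm.

By (C), each $K_\theta(z,\cdot)$ is dominated on $C$ by $\mu_\theta=GK_\theta$, so observations in $C$ are coarse. Let $k_\theta(z,x)$ be the density, and put $\beta_\theta(x)=G\{z:k_\theta(z,x)\ge\frac12\}$. Call $\theta$ *regular* if

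$$\mathrm{KL}(P\|\mu_\theta)<\infty\quad\text{and}\quad\int_C\beta_\theta^{-1}\,dP<\infty,$$

where $\mathrm{KL}$ is the Kullback–Leibler number. Let $\lambda=P(E)$, and let $\nu_\theta$ be the law of $\zeta_\theta(X)$ given $X\in E$, when $X\sim P$. Put

$$I(\theta,F)=\mathrm{KL}(P\|FK_\theta)+\lambda\,\mathrm{KL}(\nu_\theta\|G),\qquad H(\theta)=\min_F I(\theta,F).\tag{1.2}$$

Terms with a factor $\lambda$ vanish if $\lambda=0$. Let $H_\pi$ be the $\pi$-essential infimum of $H$ over the regular $\theta$.

**THEOREM 3.** *Assume* (A)–(C) *and $H_\pi<\infty$. For every closed set $A$ of pairs $(\theta,F)$,*

$$\limsup_n n^{-1}\log\pi_n(A)\le H_\pi-\inf_A I\quad a.s.$$

*In particular, if $H_\pi=\min H$, the posterior concentrates near the set where $I$ is minimal.*

The first term in (1.2) is the criterion for maximum likelihood in the sense of Kiefer and Wolfowitz (1956). The second measures how far the recovered values $\zeta_\theta(X_i)$ are from the prior guess. It has the same order as the first, so no amount of data removes it. For direct observation without $\theta$, the first term is the rate found by Ganesh and O'Connell (2000). Berk (1966) has the parametric analog.

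The second term is harmless if it is constant.

**COROLLARY 2.** *Assume* (A)–(C)*, with $\zeta_\theta$ free of $\theta$, and let $P=F_0K_{\theta_0}$. Suppose that for each $\varepsilon>0$, the regular $\theta$ with $\mathrm{KL}(P\|F_0K_\theta)<\varepsilon$ have positive prior probability. Then almost surely the posterior concentrates near $\{(\theta,F):FK_\theta=P\}$.*

In the location problem, $\zeta_\theta$ does move with $\theta$. There $H$ reduces to the function whose two minima produce the examples of Diaconis and Freedman (1986). Those examples use a Cauchy prior guess and a trimodal true density. Doss (1985) has related results for the median. For failures caused by a random total mass $a$, see Freedman and Diaconis (1983) and Linero (2026). Formula (1.2) shows that the posterior can fail even when the prior guess is normal and correct.

**THEOREM 4.** *Fix $c>0$, and let $X_i=\min(\theta+\varepsilon_i,c)$. For the prior, $\theta$ has a positive density, and the law of the $\varepsilon_i$ is drawn independently from the symmetrized Dirichlet based on any multiple of the standard normal. Suppose that in fact $\theta=0$ and the $\varepsilon_i$ are standard normal. Then for some $\delta>0$, $\pi_n\{|\theta|\le\delta\}\to0$ exponentially fast, a.s.*

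Section 2 has preliminaries. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5. Theorem 4 and the examples are in Section 6.

## 2. Computing the posterior.

Write $Q$ for the Bayesian's joint law of all the variables, and $a^{(n)}=a(a+1)\cdots(a+n-1)$. The indices with a common value of $Z_i$ form a *cluster*. The following facts are due to Ferguson (1973), Korwar and Hollander (1973) and Antoniak (1974).

**(2.1)** Given $Z_1,\dots,Z_n$, the law of $F$ is $D(\alpha+\sum\delta_{Z_i})$.

**(2.2)** A partition into clusters $B$ has probability $\prod_B[a(|B|-1)!]/a^{(n)}$. Given the partition, the values of the clusters are independent with law $G$.

**(2.3)** Let $\Gamma_0$ be a gamma process with parameter $\alpha$, and let the $w_i$ be independent standard exponentials. Put $\Gamma=\Gamma_0+\sum_{i\le m}w_i\delta_{z_i}$. Then $\Gamma/|\Gamma|$ has law $D(\alpha+\sum\delta_{z_i})$. It is independent of the total mass $|\Gamma|$, which is gamma with shape $a+m$.

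For the rest of this section, suppose $\mathcal X=E\cup C$, where $Z=\zeta(X)$ on $E$, while $K(z,dx)=k(z,x)\mu(dx)$ on $C$ for $G$-almost all $z$. Write $\Gamma k(x)=\int k(z,x)\Gamma(dz)$. Given the data, let $m$ be the number of exact observations, and let

$$\Gamma_n=\Gamma_0+\sum_{i\le n:\,X_i\in E}w_i\delta_{\zeta(X_i)}.$$

The symbol $\mathbb E$ denotes expectation over auxiliary variables such as $\Gamma_0$ and the $w_i$, with the data held fixed.

**LEMMA 2.1.** *On the set where the $\zeta(X_i)$ are distinct, the $Q$-law of the data has $\mu^n$-density*

$$\frac{a^m}{a^{(n)}}\,\mathbb E\prod_{X_l\in C}\Gamma_nk(X_l).$$

**PROOF.** By (2.2), the exact observations have density $a^m/a^{(m)}$. Given these, the coarse ones have density $\mathbb E\prod[\Gamma_nk(X_l)/|\Gamma_n|]$. Now use the independence in (2.3), and $\mathbb E|\Gamma_n|^{n-m}=a^{(n)}/a^{(m)}$. □

Let $\mathcal Z_0$ be the set of $z$ such that $K(z,\cdot)$ has density $k(z,\cdot)$ on $C$, and this density is in the support of the law of $k(Z,\cdot)$ in $L^1(\mu|_C)$, where $Z\sim G$. By separability, $G(\mathcal Z_0)=1$. Let $\beta(x)=G\{z:k(z,x)\ge\frac12\}$. This is positive a.e., because $Gk(x)=1$.

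Let the data be independent with law $P=p\mu$, and define $\lambda$ and $\nu$ as in Section 1. Since $\nu\ll G$, the $\zeta(X_i)$ are distinct a.s.

**LEMMA 2.2.** *Let $N\subset C$ satisfy $\int_N(\beta^{-1}+\log^+p)\,dP<\infty$. For any probability $F$ on $\mathcal Z_0$, almost surely,*

$$\liminf_n\frac1n\log\mathbb E\prod_{X_l\in N}\frac{\Gamma_nk(X_l)}{np(X_l)}\ \ge\ -\int_N\log\frac p{Fk}\,dP-\lambda\mathrm{KL}(\nu\|F)-\lambda\log\lambda-(1-\lambda).$$

**PROOF.** Suppose the right side is finite. Write $F=v\cdot\lambda\nu+\xi$, with $\xi$ singular to $\nu$. Then $v$ and $\log v$ are $\lambda\nu$-integrable, and

$$\lambda\nu(\log v-v+1)-|\xi|=-\lambda\mathrm{KL}(\nu\|F)-\lambda\log\lambda-(1-\lambda).\tag{2.4}$$

Split $\Gamma_0=t_1F_1+t_2F_2$, where the $t_j$ are gamma with shape $a/2$, the $F_j$ are $D(\alpha/2)$, and all four are independent. Now $2F_2k(x)\ge F_2\{k(\cdot,x)\ge\frac12\}$, a beta variable with first parameter $a\beta(x)/2$. So $\mathbb E\log^-F_2k(x)\le\text{const.}/\beta(x)$, and

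$$\int_N\log^-(F_2k/p)\,dP<\infty\quad\text{for almost all }F_2.\tag{2.5}$$

Fix $\varepsilon>0$. Restrict the expectation to $\{t_1\ge n|\xi|,\ t_2\ge n\varepsilon\}$, which has probability $\exp\{-n(|\xi|+\varepsilon)+o(n)\}$. Substitute $w_i=v_iu_i$, where $v_i=v(\zeta(X_i))$ and the $u_i$ are standard exponentials. What remains is at least $\mathbb EY_n$, where

$$Y_n=\prod_{X_i\in E}v_ie^{-(v_i-1)u_i}\prod_{X_l\in N}\frac{f_n+|\xi|F_1k+\varepsilon F_2k}{p}(X_l),\qquad f_n(x)=\frac1n\sum_{X_i\in E}u_iv_ik(\zeta(X_i),x).$$

By the strong law and Fubini's theorem, almost surely $f_n\to f=(F-\xi)k$ a.e. The successive values falling in $N$ are i.i.d., and independent of the whole sequence $f_n$. Apply the strong law to them, with $f_n$ replaced by $\inf_{n\ge n_0}f_n$, and let $n_0\to\infty$. In view of (2.5),

$$\liminf\frac1n\log Y_n\ge\lambda\nu(\log v-v+1)+\int_N\log\frac{f+|\xi|F_1k+\varepsilon F_2k}{p}\,dP\quad\text{a.s.}\tag{2.6}$$

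If $\xi\neq0$, then $\xi k/|\xi|$ is in the $L^1$ support of $F_1k$. Indeed, it is a limit of finite convex combinations of distinct functions $k(z,\cdot)$ with $z\in\mathcal Z_0$. Small disjoint balls around these functions have positive $G$-measure, and with positive probability $F_1$ gives them nearly any prescribed weights.

For fixed $F_2$, the last integral in (2.6) is lower semicontinuous in $F_1k\in L^1$, by (2.5) and Fatou's lemma. So it exceeds $\int_N\log(Fk/p)\,dP-\varepsilon$ for a set of $(F_1,F_2)$ of positive probability. Fubini's theorem and Fatou's lemma transfer the resulting bound from $Y_n$ to $\mathbb EY_n$. Use (2.4), and let $\varepsilon\to0$. □

## 3. Consistency.

The idea is to absorb a small fraction of troublesome observations into the prior. By conjugacy, they only add a small fraction of extra atoms. The other coarse observations are handled by Lemma 2.2 and a first-moment bound of the kind used by Schwartz (1965).

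**PROOF OF THEOREM 1.** Let $P=F_0K$ and $s(z)=K(z,E)$. Then $p=F_0k$ on $C$, and $\lambda\nu=sF_0$. Fix $\varepsilon\in(0,1)$. Choose $N\subset C$ on which $\beta^{-1}+p$ is bounded, with $P(C\setminus N)<\varepsilon$. Let $J=\{l\le n:X_l\in N\}$ and $j=|J|$.

Given only the observations outside $J$, represent $F$ as $\Gamma/|\Gamma|$, where

$$\Gamma=\Gamma_n+\sum_{X_i\in C\setminus N}w_i\delta_{Z_i}$$

and these $Z_i$ are drawn from their posterior law. Let

$$R=\prod_{l\in J}\frac{\Gamma k(X_l)}{np(X_l)},$$

and let $\Pi_n$ be the law of $\Gamma$ reweighted by $R/\mathbb ER$. By Bayes' rule and (2.3), under $\Pi_n$ the measure $\Gamma/|\Gamma|$ has law $\pi_n$, and $|\Gamma|$ is an independent gamma variable with shape $a+n$. Thus $\Pi_n$ does not depend on $N$. Since $\Gamma\ge\Gamma_n$, Lemma 2.2 with $F=F_0$ gives

$$\liminf n^{-1}\log\mathbb ER\ge-F_0(s\log s)-P(C)\quad\text{a.s.}\tag{3.1}$$

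Let $t=\eta/2$ and $\psi=-\log(1-t\phi)$. Put

$$U_n=\mathbb E\big[e^{t\Gamma K\phi}R;\ |\Gamma|\le2n\big]\prod_{l\in J}e^{-\psi(X_l)}.$$

Given $J$ and the other observations, the $X_l$ with $l\in J$ are independent with law $P(\cdot|N)$. Integrating them out replaces $R\prod e^{-\psi(X_l)}$ by at most $[y/nP(N)]^j$, where $y=\Gamma K(e^{-\psi}1_C)$. Now $y^j\le(j/e)^je^y$, and

$$t\Gamma K\phi+y=\Gamma(1-g),\qquad\text{where }g=K(e^{-\psi}1_E).$$

So the conditional expectation of $U_n$ is at most

$$\Big(\frac j{enP(N)}\Big)^j\,\mathbb E\big[e^{\Gamma(1-g)};|\Gamma|\le2n\big]\ \le\ \Big(\frac j{enP(N)}\Big)^j\,\frac{(2n)^{a+n'}}{(a+n')!}\prod_{X_i\in E}\frac1{g(\zeta(X_i))}.\tag{3.2}$$

Here $n'$ is the number of observations in $C\setminus N$, and the first factor is 1 if $j=0$. To see the inequality, note that each exact atom contributes $\mathbb Ee^{w(1-g)}=1/g$, and the rest of $\Gamma$ has a gamma total mass with shape $a+n'$.

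By Jensen's inequality, $-\log g\le-\log s+K(\psi1_E)/s$. Markov's inequality, the Borel–Cantelli lemma and the strong law now give

$$\limsup n^{-1}\log U_n\le-P(N)+\varepsilon\log(2e/\varepsilon)-F_0(s\log s)+P(\psi1_E)\quad\text{a.s.}$$

Combine this with (3.1), and let $\varepsilon\to0$:

$$\limsup n^{-1}\log\int_{|\Gamma|\le2n}e^{t\Gamma K\phi}\,d\Pi_n\le P\psi\le tP\phi+t^2.$$

Under $\Pi_n$, the event $\big||\Gamma|-n\big|\le n^{2/3}$ is independent of $F$ and has probability tending to 1. So

$$\limsup n^{-1}\log\pi_n\{FK\phi>P\phi+\eta\}\le t^2-t\eta=-\eta^2/4.$$

The same holds for $-\phi$. □

## 4. The construction.

The proof of Theorem 2 runs as follows. To any law, add a little mass on a very sparse subset $A$ of a small ball. If the posterior were consistent, it would have to put the $Z_i$ near $A$ for nearly all the partial observations coming from $A$. Such observations lie in small clusters. A cluster of size one takes its value from $G_x$, which is spread out. Larger clusters can exchange members, and almost all ways of doing so move their values away from $A$.

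Let $S=\bigcup S_t$. Let $R$ be the number of admissible lists and $r$ their greatest length. For admissible $\tau$, write

$$G(dz)\prod_uK(z,dx_u)=m_\tau(x,dz)\,\mu^j(dx)\quad\text{for }x\in S_\tau.$$

A cluster is *bare* if it has no coarse member. A bare cluster has *type* $\tau$ if its patterns, in some order, form the list $\tau$. A *matching* of disjoint sets $I_1,\dots,I_j$ of equal size is a partition of their union into tuples $B$ with one member from each set.

**LEMMA 4.1.** *For $\mu^n$-almost all data, the posterior has the following properties.*

(a) *$Z_i$ is in the support of $G_{X_i}$. In each cluster, the members in $S$, if any, have an admissible list of patterns.*

(b) *Given $F$ and the $Z_i$ with $X_i\in S$, the other $Z_l$ are independent, with laws $k(z,X_l)F(dz)/Fk(X_l)$.*

(c) *Given the partition, the values of the clusters of size one are independent, with laws $G_{X_i}$.*

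(d) *Let $\tau$ be admissible, and let $I=(I_1,\dots,I_j)$ be disjoint sets of equal size, with $X_i\in S_{t_u}$ for $i\in I_u$. Put*

$$W_I(U)=\sum_{\text{matchings}}\ \prod_Bm_\tau(X_B,U).$$

*The probability that some matching of $I$ consists of clusters with values in $U$ is at most $W_I(U)/W_I(\mathcal Z)$.*

**PROOF.** Under $Q$, each pair $(Z_i,X_i)$ has law $G\otimes K$, and $j$ observations from one cluster have law $M_j$. For an inadmissible $\tau$, that law is carried on $S_\tau$ by a $\mu^j$-null set. This proves (a). Claims (b) and (c) are Bayes' rule.

For (d), condition on the event that some matching of $I$ consists of clusters. By (2.2), that matching is uniform. Its tuples are independent, with law $G\otimes K^{\otimes j}$, and independent of the remaining observations. Now condition on the data. □

The next lemma is of a standard kind, and is proved by switching; compare Erdős and Spencer (1991).

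**LEMMA 4.2.** *Fix $j\ge2$, and let $I_1,\dots,I_j$ have size $h$. Suppose some tuples are forbidden, each index lying in at most $h^{j-1}/8j$ of them. If $h$ is large, at least $e^{-h}(h!)^{j-1}$ matchings contain no forbidden tuple.*

**PROOF.** List the forbidden tuples as $e_1,\dots,e_L$, so $L\le h^j/8j$. Let $\mathcal M_s$ be the set of matchings avoiding $e_1,\dots,e_s$. Take a matching in $\mathcal M_{s-1}$ which contains $B_0=e_s$, and choose an ordered list $B_1,\dots,B_{j-1}$ of its other tuples. Replace these $j$ tuples by $B'_0,\dots,B'_{j-1}$, where $B'_v$ takes its $u$th member from $B_{u+v}$, indices being read mod $j$.

Each $B'_v$ contains a fixed member of $e_s$ and determines the list. So it is forbidden for at most $h^{j-1}/8j$ lists, and at least $h^{j-1}/2$ lists lead to a matching in $\mathcal M_s$. The new matching and $e_s$ determine the old matching and the list. Hence $|\mathcal M_{s-1}|\le(1+2h^{1-j})|\mathcal M_s|$. Multiply over $s$. □

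Fix a probability $F'\ll G$ and $\eta\in(0,1)$. It is enough to find an open ball of inconsistency centered within $2\eta$ of $F'$.

Let $d$ be the metric on $\mathcal Z$. Since there are partial observations, for some $\sigma>0$ the set

$$T_0=\{x\in S:(G_x\times G_x)\{d(z,z')>\sigma\}\ge2\sigma\}$$

has positive $\mu$-measure. If $x\in T_0$ and $V$ has diameter at most $\sigma$, then $G_x(V)\le1-\sigma$. By (i) and Fubini's theorem, $G(\mathcal Z_1)=1$, where

$$\mathcal Z_1=\{z:\mu\{x\in S:z\in\operatorname{supp}G_x\}=0\}.$$

By Lusin's theorem, there are $\kappa>0$ and a compact $\mathcal K\subset\mathcal Z_1$ with $G(\mathcal K)>0$, such that on $\mathcal K$:

- $K(z,\cdot)$ is weakly continuous, and $K(z,T_0)\ge\kappa$;
- $K(z,\cdot)^{\otimes j}(S_\tau\setminus O_\tau)=0$ for every admissible $\tau$;
- the set of $t$ with $K(z,S_t)>0$ is constant.

Call the patterns in this last set *live*. Put

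$$b=\eta\kappa/2r,\qquad\gamma=be^{-8/b}/4,\qquad\gamma'=\gamma/4R,$$

and choose $\delta>0$ so small that

$$4\delta<\eta\kappa,\qquad4\delta+5\delta/\sigma<\gamma/2,\qquad5r^2\sqrt\delta+7\delta<\gamma',\qquad\sqrt\delta<(\gamma')^r/8r.\tag{4.1}$$

Take $z_0$ in the support of $G|_{\mathcal K}$, and let $V$ be an open ball around $z_0$ of diameter at most $\sigma$. Put

$$A_0=V\cap\mathcal K,\qquad P_0=G(\cdot|A_0)K,\qquad S_V=\{x\in S:G_x(V)>0\}.$$

As $V$ shrinks, $S_V$ decreases to a $\mu$-null set, and $P_0\to K(z_0,\cdot)$ weakly. The sets $S_\tau\setminus O_\tau$ are closed, and $m_\tau(x,\mathcal Z)>0$ a.e. on $O_\tau$. So $V$, and then $\ell>0$, can be fixed to make

$$F'K(S_V)\le\delta,\qquad P_0^j\{x\in S_\tau:m_\tau(x,\mathcal Z)<\ell\}\le\delta\quad\text{for all admissible }\tau.\tag{4.2}$$

Let $c_0=2/G(A_0)$, so $dP_0/d\mu\le c_0/2$. Finally, choose $\rho\in(0,1)$ with

$$(r+1)\,(ec_0^r\rho/\ell)^{\gamma'}<1.\tag{4.3}$$

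Let $S^*$ be the union of the patterns occurring in admissible lists which have length two or more and only live entries.

**LEMMA 4.3.** *There is a compact $A\subset A_0$ with $0<G(A)<\rho$, such that $P_1=G(\cdot|A)K$ satisfies $\|(P_1-P_0)|_{S^*}\|<\delta$.*

**PROOF.** First, $G_x$ has no atom in $A_0$ for almost all $x\in S^*$. A sublist of an admissible list is admissible, by projection. So if $S_t\subset S^*$, then $(t,t')$ is admissible for some live $t'$. Consider the pairs $(x,x')\in S_t\times S_{t'}$ such that $\operatorname{supp}G_{x'}$ contains an atom of $G_x$ lying in $\mathcal Z_1$. They form a $\mu^2$-null set, hence an $M_2$-null set. Therefore

$$\int K(z,S_{t'})\,K(z,\{x\in S_t:G_x\{z\}>0\})\,G(dz)=0.$$

The first factor is positive on $A_0$, which proves the claim.

Cut $A_0$ into finitely many cells of small diameter. Keep each independently with probability $\rho/2$, and let $A'$ be the union of those kept. The variance of $G_x(A')$ is at most $\sum G_x(\text{cell})^2$. This tends to 0 with the mesh for almost all $x\in S^*$, and the same is true for $G$. So in probability, $G(A')\to\rho G(A_0)/2$, and $G_x(A')/G(A')\to G_x(A_0)/G(A_0)$ in $L^1(\mu|_{S^*})$. These ratios are the densities of $G(\cdot|A')K$ and $P_0$. Choose a suitable $A'$, and a compact subset $A$ of nearly the same measure. □

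Choose an open $U$ with $A\subset U\subset V$, $G(U)<\rho$ and $G(\partial U)=0$. Let $F_0\ll G$ be any law with

$$\|F_0-(1-\eta)F'-\eta G(\cdot|A)\|<\delta.\tag{4.4}$$

Let the data have law $P=F_0K=p\mu$. Since $P_1(S\setminus S_V)=0$, (4.2) gives

$$\big\|P|_{S_V}-\eta P_1|_S\big\|\le2\delta.\tag{4.5}$$

By Lemma 4.1(a), if $X_i\in S$ and $Z_i\in U$, then $X_i\in S_V$.

**LEMMA 4.4.** *Let $\tau$ be admissible, of length $j\ge2$. Almost surely, the posterior probability that at least $2\gamma'n$ bare clusters of type $\tau$ have values in $U$ tends to 0.*

**PROOF.** If $t$ is not live, then $P(S_V\cap S_t)\le2\delta<\gamma'$. So suppose all patterns in $\tau$ are live. On $S^*$, the measures $P|_{S_V}$ and $\eta P_0$ are within $3\delta$.

Call a tuple $B$ of distinct indices *weak* if $X_B\in S_\tau\cap S_V^j$ and $m_\tau(X_B,\mathcal Z)<\ell$. By (4.2), this has probability at most $\delta+3j\delta$. By the strong law for $U$-statistics, there are eventually at most $5r\delta n^j$ weak tuples.

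Call an index $i$ *poor* if it lies in more than $\sqrt\delta\,n^{j-1}$ weak tuples, or if $X_i\in S^*\cap S_V$ and $p(X_i)>c_0$. On the latter set, $p-\eta\,dP_0/d\mu\ge p/2$, so its probability is at most $6\delta$. Thus there are eventually at most $(5r^2\sqrt\delta+7\delta)n$ poor indices.

Let $h=\lceil\gamma'n\rceil$. On the event in the lemma, $h$ of the clusters have no poor member, by (4.1). They form a matching of some $I=(I_1,\dots,I_j)$, with all observations in $S_V$ and no poor index. For each such $I$, apply Lemma 4.2 with the weak tuples forbidden:

$$W_I(\mathcal Z)\ge(\ell/e)^h(h!)^{j-1}.$$

On the other hand, $\int m_\tau(x,U)\mu^j(dx)\le G(U)$. So for fixed $I$, the expectation of $W_I(U)$, over the event that the patterns are right and $p(X_i)\le c_0$ throughout $I$, is at most $(h!)^{j-1}(c_0^j\rho)^h$. There are at most $(j+1)^n$ choices of $I$. By Markov's inequality, Borel–Cantelli and Lemma 4.1(d), the posterior probability is eventually at most

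$$n^2(j+1)^n(ec_0^j\rho/\ell)^h.$$

This tends to 0 by (4.3). □

Fix a typical data sequence, and suppose that $\pi_n$ converges to point mass at $F_0$ along a subsequence. Confine $n$ to that subsequence, and call events *likely* if their posterior probabilities tend to 1. If $f(F,x)$ is bounded, Borel, and continuous at $F_0$ for $P$-almost all $x$, then

$$n^{-1}\sum_lf(F,X_l)\to Pf(F_0,\cdot)\quad\text{in posterior probability.}\tag{4.6}$$

To see this, apply the strong law to $f(F_0,\cdot)$ and to the oscillations of $f(\cdot,x)$ over a countable base of neighborhoods of $F_0$. Only countably many $f$ will be used. By (i), the functions $F\mapsto Fk(x)$ and $F\mapsto F(1_Uk)(x)$ are continuous at $F_0$. Also, $F_0k(x)=p(x)>0$ for $P$-almost all $x\in C$.

**LEMMA 4.5.** *It is likely that all but $4\delta n$ of the observations in $S_V$ have $Z_i\in U$.*

**PROOF.** In posterior probability, $F(U)\to F_0(U)$. By (2.1), the fraction of $Z_i$ in $U$ has the same limit. Use Lemma 4.1(b) and (4.6), with $f=1_C\,F(1_Uk)/Fk$. The coarse observations contribute $\int_UK(z,C)F_0(dz)$ to this limit. So the others contribute

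$$\int_UK(z,S)F_0(dz)\ge\eta P_1(S)-\delta.$$

All these others lie in $S_V$, and $P(S_V)\le\eta P_1(S)+2\delta$. □

**LEMMA 4.6.** *It is likely that at least $\gamma n$ bare clusters have a member in $T_0\cap S_V$.*

**PROOF.** By (4.5), $P(T_0\cap S_V)>\eta\kappa/2$. A cluster has at most $r$ members in $S$, so at least $bn$ clusters meet $T_0\cap S_V$. Condition as in Lemma 4.1(b). The coarse observation $l$ joins the cluster $B$, whose value is $z_B$, with probability

$$q_{lB}=F\{z_B\}\,k(z_B,X_l)/Fk(X_l).$$

Discard the clusters with $F\{z_B\}>4/(bn)$ or $\sum_lq_{lB}>4/b$. There are at most $bn/2$ of these.

Let $\bar k(x)=\sup_zk(z,x)$. If $q_{lB}>\frac12$ for a remaining cluster, then $Fk(X_l)/\bar k(X_l)<8/(bn)$. The fraction of such $l$ tends to 0 in posterior probability: use (4.6) with $f=1_C(1-iFk/\bar k)^+$, and let $i\to\infty$. Each $l$ spoils at most one cluster in this way.

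So it is likely that at least $bn/3$ clusters remain with all $q_{lB}\le\frac12$. Each is bare with conditional probability $\prod_l(1-q_{lB})\ge e^{-8/b}$. These events are negatively correlated, because $1-q-q'\le(1-q)(1-q')$. Apply Chebyshev's inequality. □

**PROOF OF THEOREM 2.** By Lemma 4.1(c), the clusters of size one in $T_0\cap S_V$ fall outside $V$ independently, each with probability at least $\sigma$. By Lemma 4.5, it is therefore likely that there are at most $5\delta n/\sigma$ of them.

From the clusters in Lemma 4.6, remove those of size one and those with values outside $U$. By (4.1), it is likely that at least $\gamma n/2=2R\gamma'n$ remain. Then at least $2\gamma'n$ have the same type, contradicting Lemma 4.4.

So for every $F_0$ satisfying (4.4), almost surely no subsequence converges to point mass at $F_0$. The union of these balls over $F'$ and $\eta$ is open and dense. □

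## 5. An unknown parameter.

Assume (A)–(C). Densities are chosen jointly measurable in all their arguments. Let $L_n(A)$ be the $P^n$-density of the absolutely continuous part of the measure $Q\{(\theta,F)\in A,\ \text{data}\in\cdot\,\}$. Let $L_n$ correspond to the whole parameter space. The regular $\theta$ have positive prior probability, so $P^n$ is dominated by the $Q$-law of the data, and

$$\pi_n(A)=L_n(A)/L_n\quad\text{a.s.}$$

The following variational formula will be used (Dupuis and Ellis, 1997, Lemma 1.4.3):

$$\mathrm{KL}(P\|P')=\sup\{P\phi-\log P'e^\phi:\phi\text{ bounded and continuous}\}.\tag{5.1}$$

It exhibits $I$ as a supremum of continuous functions. So $I$ is lower semicontinuous, and the minimum in (1.2) is attained.

**LEMMA 5.1.** *Let $\theta$ be regular, and $p_\theta=dP/d\mu_\theta$. Then $\lambda\mathrm{KL}(\nu_\theta\|G)<\infty$, and*

$$I(\theta,F)=\int_E\log p_\theta\,dP+\lambda\mathrm{KL}(\nu_\theta\|F)+\int_C\log\frac{p_\theta}{Fk_\theta}\,dP.$$

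**PROOF.** Drop the subscript, and suppose $\lambda>0$. Both sides are infinite unless $\nu\ll F$. If $\nu\ll F$, then by (B) the density of $\nu K$ with respect to $FK$ on $E$ is $(d\nu/dF)\circ\zeta$. The case $F=G$ shows that $P\ll\nu K$ on $E$. Hence

$$\int_E\log\frac{dP}{d(FK)}\,dP=\int_E\log\frac{dP}{d(\nu K)}\,dP+\lambda\mathrm{KL}(\nu\|F).$$

Both terms on the right are bounded below. For $F=G$ the left side is finite, so both are finite. Subtract this case from the general one. □

**LEMMA 5.2.** $\liminf n^{-1}\log(m!\,a^{-m}L_n)\ge-H_\pi$ *a.s.*

**PROOF.** By Lemma 2.1, $m!\,a^{-m}L_n$ is at least the $\pi$-integral, over regular $\theta$, of

$$\frac{m!\,n^{n-m}}{a^{(n)}}\prod_{X_i\in E}\frac1{p_\theta(X_i)}\ \mathbb E\prod_{X_l\in C}\frac{\Gamma_nk_\theta(X_l)}{np_\theta(X_l)}.$$

By Stirling's formula, the first factor is $\exp\{n(\lambda\log\lambda+1-\lambda)+o(n)\}$. By (C), $\mathcal Z_0=\mathcal Z$. Apply Lemma 2.2, with $N=C$ and $F$ minimizing $I(\theta,\cdot)$. By Lemma 5.1, for each regular $\theta$ the display is a.s. at least $\exp\{-nH(\theta)-o(n)\}$. Now use Fubini's theorem and Fatou's lemma on the set of regular $\theta$ with $H(\theta)<H_\pi+\varepsilon$. □

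The upper bound must allow for special values of $\theta$ which create ties among the $\zeta_\theta(X_i)$. In the symmetric location problem these are the midpoints of pairs of observations, where the posterior has atoms; see Diaconis and Freedman (1986, Lemma 3.1). The next lemma avoids computing such terms. The auxiliary variable $u$ in its proof is a standard device; see James, Lijoi and Prünster (2009).

**LEMMA 5.3.** *Let $\phi$ be bounded. Let $h>0$ be bounded, with $Gh=1$. Put*

$$T_n=\prod_{i\le n}\frac{e^{\phi(X_i)}}{FK_\theta e^\phi}\prod_{X_i\in E}h(\zeta_\theta(X_i)).$$

*Let $\Delta$ be the event that the $\zeta_\theta(X_i)$ take at least $m-q$ distinct values. Then*

$$\int_\Delta m!\,a^{-m}T_n\,dQ\le\text{const. }n^{2q+2}.$$

**PROOF.** Fix $\theta$, and put $g=K_\theta(e^\phi1_E)$. Given $F$, the first product in $T_n$ changes the law of the observations to another i.i.d. law. Under the new law, the $Z_i$ of the exact observations are drawn from $gF/Fg$. Bound the probability of each value of $m$ by 1. The contribution of a value $m\ge1$ to $\int_\Delta T_n\,dQ$, given $\theta$, is then at most

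$$\mathbb E\Big[(\Gamma_0g)^{-m}\int_\Delta\prod_{i=1}^m(hg)(z_i)\,\Gamma_0(dz_i)\Big],\tag{5.2}$$

where $0/0=0$. Substitute

$$(\Gamma_0g)^{-m}=\frac1{(m-1)!}\int_0^\infty u^{m-1}e^{-u\Gamma_0g}\,du.$$

The atoms of $\Gamma_0$ form a Poisson process with intensity $w^{-1}e^{-w}dw\,\alpha(dz)$. Let $\Psi(u)=\int\log(1+ug)\,d\alpha$. By the Mecke formula (Last and Penrose, 2018, Theorem 4.4), a partition of $z_1,\dots,z_m$ into $b$ clusters contributes

$$\frac1{(m-1)!}\int_0^\infty u^{m-1}e^{-\Psi(u)}\prod_B\Big[(|B|-1)!\int\Big(\frac{hg}{1+ug}\Big)^{|B|}d\alpha\Big]du$$

to (5.2). Give $u^{|B|-1}$ to one cluster and $u^{|B|}$ to each of the others. The corresponding $\alpha$-integrals become at most $\|h\|_\infty^{|B|}\Psi'(u)$ and $a\|h\|_\infty^{|B|-1}$. Since $\int e^{-\Psi}\Psi'\,du\le1$, the contribution is at most

$$a^{b-1}\|h\|_\infty^{m-b+1}\prod_B(|B|-1)!\,\big/\,(m-1)!.$$

The sum of $\prod(|B|-1)!$ over partitions with $b\ge m-q$ counts the permutations with at least $m-q$ cycles. Each is a product of at most $q$ transpositions, so there are at most $m^{2q}$. Multiply by $m!\,a^{-m}$ and sum over $m$. □

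**PROOF OF THEOREM 3.** Fix $(\theta_1,F_1)$ and a number $t<I(\theta_1,F_1)$. By (5.1), there are continuous $\phi$ and $h$ as in Lemma 5.3, with

$$P\phi-\log F_1K_{\theta_1}e^\phi+\lambda\nu_{\theta_1}(\log h)>t.$$

For a neighborhood $V$ of $(\theta_1,F_1)$, put

$$f(x)=\phi(x)-\sup_V\log FK_\theta e^\phi+1_E(x)\inf_V\log h(\zeta_\theta(x)).$$

By (A), (B) and dominated convergence, $Pf>t$ if $V$ is small. On $V$, $T_n\ge\exp\sum f(X_i)$. By (B), for $P^n$-almost all data, $\Delta$ holds whatever $\theta$ may be. So

$$\int m!\,a^{-m}L_n(V)\,e^{\sum f(X_i)}\,dP^n\le\text{const. }n^{2q+2}.$$

By Markov's inequality, Borel–Cantelli and the strong law,

$$\limsup n^{-1}\log[m!\,a^{-m}L_n(V)]\le-t\quad\text{a.s.}$$

Given $t<\inf_AI$, cover the compact set $A$ by finitely many such $V$. Then use Lemma 5.2. □

**PROOF OF COROLLARY 2.** The second term of $I$ is a constant, which is finite by Lemma 5.1. By hypothesis, $H_\pi$ equals this constant. The first term vanishes exactly when $FK_\theta=P$. □

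## 6. Examples.

In the first four examples, $G$ has a positive Lebesgue density. Each model is identifiable and of finite type, with partial observations, so Theorem 2 applies.

*Missing coordinates.* A random subset of the coordinates of $Z\in\mathbb R^d$ is observed, the subset being independent of $Z$. Suppose that the full set and some nonempty proper subset both have positive probability. The patterns are the nonempty subsets which occur. A list is admissible when its subsets are disjoint, and then $O_\tau=S_\tau$. The empirical distribution of the complete cases is consistent at every $F_0$, while the posterior fails on a dense open set.

*Bivariate censoring.* Two lifetimes are right censored by an independent pair, which exceeds any given point with positive probability. Doubly censored observations are coarse, and uncensored ones are exact. The only admissible lists of length above one pair an observation "$Z^{(1)}=u,\ Z^{(2)}>c$" with an observation "$Z^{(1)}>c',\ Z^{(2)}=v$". There $O_\tau=\{u>c',\ v>c\}$.

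*Random projections.* Let $X=(W,W\cdot Z)$, where $W$ is an independent standard normal vector in $\mathbb R^d$ and $d\ge2$. This is regression with random coefficients. There is one pattern. A list is admissible when its length is at most $d$, and then $O_\tau=S_\tau$.

*Two-point noise.* Let $X=Z\pm1$, with an independent fair sign. Only the list of length one is admissible. By contrast, if the noise is normal then every observation is coarse, and Theorem 1 gives consistency.

The remaining examples have a parameter.

*Missing covariates.* Let $Z$ be a covariate in a compact subset of $\mathbb R^d$, on which $G$ has full support. Let $Y$ follow a logistic regression on $Z$, with coefficients $\theta$ in a compact set. Suppose $Y$ is always recorded, and the whole of $Z$ is recorded with a known positive probability depending on $Y$. Let $\mathrm{KL}(F_0\|G)<\infty$. Then (A)–(C) hold with $q=0$, every $\theta$ is regular, and $\zeta_\theta$ is free of $\theta$. By Corollary 2, the posterior is consistent for $(\theta,F)$, provided $\theta_0$ is in the support of $\pi$ and $F_0$ is not carried by a hyperplane.

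*Location.* Let $X=\theta+Z$, or $X=\theta\pm Z$ with a fair sign and $Z\ge0$. Keep $\theta$ in a compact interval, and let $P$ have a density $h$. All observations are exact, with $\zeta_\theta(x)=x-\theta$ or $|x-\theta|$. Condition (B) holds with $q=1$, because the midpoints of pairs of observations are distinct. Let $g$ be the prior guess at the error density. By Lemma 5.1, for regular $\theta$,

$$H(\theta)=\int h(x)\log\frac{h(x)}{g(x-\theta)}\,dx.$$

For Cauchy $g$, this differs by a constant from the function (2.2) of Diaconis and Freedman (1986). Theorem 3 gives concentration at its minima in both of their constructions. It does not describe the oscillation between the minima.

**PROOF OF THEOREM 4.** Condition the prior on $\Theta=[-c/2,c/2]$. This can only increase the posterior mass of a subset of $\Theta$. Represent the errors as $\pm Z_i$, where $G$ is the law of the absolute value of a standard normal variable. Take

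$$\mathcal Z=[0,\infty],\qquad E=[-\infty,c),\qquad C=\{c\},\qquad\zeta_\theta(x)=|x-\theta|,$$

with the usual topology on $\mathcal X=[-\infty,c]$. Then (A) and (B) hold, with $q=1$. So does (C), since $K_\theta(z,C)=\frac12\,1\{z\ge c-\theta\}$. Every $\theta\in\Theta$ is regular.

Let $\varphi$ and $\Phi$ be the normal density and distribution function. Then $\lambda=\Phi(c)$. Put

$$d=1-\lambda,\qquad L=L(\theta)=\Phi(2\theta-c).$$

Thus $L$ is the chance of an uncensored observation with $|X-\theta|\ge c-\theta$. Use Lemma 5.1, and minimize first over the $F$ with $F[c-\theta,\infty]=y$. The result is

$$\tfrac12\lambda\theta^2+\theta\varphi(c)+L\log\frac L{\lambda y}+(\lambda-L)\log\frac{\lambda-L}{\lambda(1-y)}+d\log\frac{2d}y.$$

The best $y$ is $L+d$, so

$$H(\theta)=\tfrac12\lambda\theta^2+\theta\varphi(c)+L\log L-(L+d)\log(L+d)+\text{const.}$$

At $\theta=0$, $L=d$ and $L'=2\varphi(c)$. Therefore

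$$H'(0)=(1-2\log2)\,\varphi(c)<0.$$

Since $H$ is continuous, $H_\pi=\min H<H(0)$. Choose $\delta<c/2$ so small that $\min_{|\theta|\le\delta}H(\theta)>H_\pi$, and apply Theorem 3 to $A=\{|\theta|\le\delta\}$. □
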